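# An elementary convergence proof for exact second-order gradient sampling in the convex case

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we give a short proof of Gebken's convergence theorem for the theoretical version of second-order gradient sampling, in which the model is built from the entire second-order ε-jet. The assumptions are those of the original theorem: the objective is convex, has bounded sublevel sets, and is twice differentiable almost everywhere with locally bounded Hessians. We evaluate the model at a single point on the segment from the current iterate to a minimizer. This bounds the optimality gap explicitly whenever the radius is reduced, and the theorem follows without any subdifferential calculus.

## 1 Introduction

Near a kink, a single gradient says little about a nonsmooth function. Gradient sampling [2] therefore combines gradients from an ε-ball around the current point, approximating the Goldstein subdifferential [7]. Gebken [4] proposed to collect whole second-order Taylor expansions instead, and to minimize their pointwise maximum over the ball. The main theorem of that paper ([4], Theorem 4.3) concerns the method that uses all of these expansions. It states that the objective values tend to the minimum if the objective is convex, has bounded sublevel sets, and satisfies the regularity assumption recalled in Section 2.

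The proof in [4], which the revision of July 2023 retains, first relates the Taylor coefficients to the Clarke and Goldstein subdifferentials. It then argues by contradiction at a limit point, using a descent direction and upper semicontinuity of the subdifferential. Finite and infinite sequences of iterates need separate arguments. The closest later work is by Gebken and Ulbrich ([5], Theorem 3.1), who analyze a related method with finite bundles for possibly nonconvex maxima of smooth functions. They combine an error estimate for the model from [6] with Goldstein's descent inequality, and then pass to the limit in Goldstein subdifferentials to show that accumulation points are critical.

In this article, we will prove the theorem of [4] under its original assumptions by one chain of inequalities. On the ε-ball, the model lies above the objective and exceeds it by $O(\varepsilon^2)$. Moving towards a minimizer within this ball removes a fraction of order ε of the optimality gap. So when ε and the descent tolerance are small, the descent test can only fail if the gap is small.

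This simplifies both earlier arguments in two respects. Firstly, subdifferentials disappear, together with the separation, mean value and semicontinuity theorems behind them. Secondly, convergence of the objective values is read off from an explicit bound, so no limit point has to be extracted and examined. Both steps of the chain are proved here from the definitions.

The individual ideas have precedents. Comparison with a point on the segment to a minimizer is standard in convex optimization. It is used for trust-region cutting-plane methods by Linderoth and Wright [8], and for minimization over balls in [3, 9, 1]. The lower bound in our Lemma 3.1 is Lemma 3.4 of [4], and the upper bound is of the same type as Lemma 2.1 of [5]. The observation that each radius admits only finitely many descent steps is used in [4, 5]. To our recollection, a still later revision of [4] also contains error estimates for the model and covers max-type functions. We did not have that text at hand, so our comparison refers to the versions named above, and we claim no novelty for Lemma 3.1. Our contribution is to show that the segment comparison can replace all of the nonsmooth analysis in this theorem.

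Section 2 recalls the setting, and Section 3 compares the model with the objective. Section 4 states the method and proves the theorem. Section 5 concludes.

## 2 Basic concepts

In this section, we will recall the assumption and definitions from [4]. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $B_\varepsilon(x)$ for the closed ball of radius ε around $x$. Let $D^2$ be the set on which $f:\mathbb{R}^n\to\mathbb{R}$ is twice differentiable. Throughout, we assume:

**(A)** The function $f$ is locally Lipschitz continuous, $D^2$ has full measure, and every point of $\mathbb{R}^n$ has a neighborhood $U$ such that $\nabla^2 f$ is bounded on $U\cap D^2$.

Then $D^2$ is dense. Since finitely many neighborhoods cover any closed ball, the map

$$a(y):=(y,f(y),\nabla f(y),\nabla^2 f(y))$$

is bounded on bounded subsets of $D^2$.

**Definition 2.1.** *For $x\in\mathbb{R}^n$ and $\varepsilon>0$, the* second-order ε-jet *and the associated* model *are*

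$$\mathcal{J}^2_\varepsilon f(x):=\bigcap_{\delta>\varepsilon}\overline{a(B_\delta(x)\cap D^2)},\qquad \mathcal{T}_{x,\varepsilon}(z):=\max_{J\in\mathcal{J}^2_\varepsilon f(x)}p(J,z),$$

*where, for $J=(y,\varphi,\xi,\mathcal{H})$,*

$$p(J,z):=\varphi+\xi^\top(z-y)+\tfrac12(z-y)^\top\mathcal{H}(z-y).$$

The definition immediately gives

$$a(B_\varepsilon(x)\cap D^2)\;\subseteq\;\mathcal{J}^2_\varepsilon f(x)\;\subseteq\;\overline{a(B_{2\varepsilon}(x)\cap D^2)}. \tag{1}$$

The jet is closed, and by (1) it is nonempty and bounded. Thus $\mathcal{T}_{x,\varepsilon}$ is the maximum of a jointly continuous function over a nonempty compact set, so it is well-defined and continuous.

## 3 The error of the model for convex functions

In this section, we will bound the model from both sides, using one inclusion in (1) for each side.

**Lemma 3.1.** *Let $f$ be convex and satisfy* (A). *Let $x\in\mathbb{R}^n$, $\varepsilon>0$, and suppose that $\|\nabla^2 f\|\le K$ on $B_{2\varepsilon}(x)\cap D^2$. Then*

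$$f(z)\le\mathcal{T}_{x,\varepsilon}(z)\le f(z)+5K\varepsilon^2\qquad\forall z\in B_\varepsilon(x).$$

*Proof.* For $z\in B_\varepsilon(x)\cap D^2$, the first inclusion in (1) gives $\mathcal{T}_{x,\varepsilon}(z)\ge p(a(z),z)=f(z)$. These points are dense in the ball, so the lower bound follows by continuity.

Now fix $z\in B_\varepsilon(x)$. For $y\in B_{2\varepsilon}(x)\cap D^2$ we have $\|z-y\|\le3\varepsilon$, and convexity gives $f(y)+\nabla f(y)^\top(z-y)\le f(z)$. Hence

$$p(a(y),z)\le f(z)+\tfrac12K(3\varepsilon)^2\le f(z)+5K\varepsilon^2.$$

Since $p(\cdot,z)$ is continuous, this bound extends to the closure in (1), which contains the jet. □

## 4 Convergence of the descent method

In this section, we will prove the theorem. The method is Algorithm 1 of [4], with the descent test multiplied by ε.

---

**Algorithm 1** Descent with the exact ε-jet

**Require:** $x^0\in\mathbb{R}^n$, $\varepsilon_{\rm init},\tau_{\rm init}>0$ and $\kappa_\varepsilon,\kappa_\tau\in(0,1)$.

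Starting from $i=0$ and $(\varepsilon,\tau)=(\varepsilon_{\rm init},\tau_{\rm init})$, repeat the following indefinitely:

1. Let $\theta$ be the minimum of $\mathcal{T}_{x^i,\varepsilon}$ on $B_\varepsilon(x^i)$, and let $\bar z$ be any point of the ball attaining it.
2. If $\theta>f(x^i)-\varepsilon\tau$, replace $(\varepsilon,\tau)$ by $(\kappa_\varepsilon\varepsilon,\kappa_\tau\tau)$. We call this a *reduction*.
3. Otherwise, put $x^{i+1}=\bar z$ and increase $i$ by one. We call this a *descent step*.

---

The sequence $(x^i)_i$ is finite if only reductions occur from some time on. As in [4], its limit is then understood to be its last element.

**Theorem 4.1** ([4], Theorem 4.3)**.** *Let $f$ be convex, satisfy* (A) *and have bounded sublevel sets. Then the iterates of Algorithm 1 satisfy $f(x^i)\to f^*:=\min f$. If $f$ is strictly convex, then $x^i$ tends to its unique minimizer.*

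*Proof.* The set $L:=\{x:f(x)\le f(x^0)\}$ is compact, so $f$ has a minimizer $x^*$. Choose $R\ge\varepsilon_{\rm init}$ with $L\subseteq B_R(x^*)$, and choose $K$ with $\|\nabla^2f\|\le K$ on $B_{3R}(x^*)\cap D^2$.

In a descent step, the lower bound in Lemma 3.1 gives

$$f(x^{i+1})\le\theta\le f(x^i)-\varepsilon\tau. \tag{2}$$

So the objective values decrease and the iterates stay in $L$. As $f$ is bounded below, only finitely many descent steps can use the same pair $(\varepsilon,\tau)$. Hence there are infinitely many reductions, and $\varepsilon,\tau\to0$.

Consider a reduction at $x=x^i$, with $(\varepsilon,\tau)$ the pair about to be reduced. Since $\varepsilon\le R$ and $\|x^*-x\|\le R$, the point

$$z:=x+\frac{\varepsilon}{R}(x^*-x)$$

lies both in $B_\varepsilon(x)$ and on the segment from $x$ to $x^*$. Moreover, $B_{2\varepsilon}(x)\subseteq B_{3R}(x^*)$. The condition in step 2, the upper bound in Lemma 3.1 and convexity now give

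$$f(x)-\varepsilon\tau<\theta\le\mathcal{T}_{x,\varepsilon}(z)\le f(z)+5K\varepsilon^2\le f(x)-\frac{\varepsilon}{R}\big(f(x)-f^*\big)+5K\varepsilon^2.$$

Comparing the two ends, we obtain

$$f(x)-f^*<R\,(\tau+5K\varepsilon). \tag{3}$$

The right-hand side tends to zero along the reductions. Since the objective values never increase, $f(x^i)\to f^*$.

If $f$ is strictly convex, then $x^*$ is its only minimizer. By continuity, it is then the only possible accumulation point of the bounded sequence $(x^i)_i$, so $x^i\to x^*$. □

Inequality (3) also bounds the work needed for a given accuracy. This is a by-product and is not used above.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $\kappa_\varepsilon=\kappa_\tau=\kappa$. There is a constant $M$, depending only on $f$ and the input of Algorithm 1, such that for every $\eta\in(0,1]$ an iterate with $f(x^i)-f^*\le\eta$ is reached after at most $M/\eta$ executions of step 1.*

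*Proof.* Let $C:=R(\tau_{\rm init}+5K\varepsilon_{\rm init})$, and let stage $j\ge0$ consist of the executions with $(\varepsilon,\tau)=\kappa^j(\varepsilon_{\rm init},\tau_{\rm init})$. By (3), stage $j$ ends with a gap below $C\kappa^j$. By (2), stage $0$ has at most $(f(x^0)-f^*)/(\varepsilon_{\rm init}\tau_{\rm init})$ descent steps, and stage $j\ge1$ has at most $C\kappa^{j-1}/(\kappa^{2j}\varepsilon_{\rm init}\tau_{\rm init})$. Each stage has one reduction, so stages $0,\dots,j$ take $O(\kappa^{-j})$ executions in total. The smallest $j\ge0$ with $C\kappa^j\le\eta$ satisfies $\kappa^{-j}\le\max\{1,C/(\kappa\eta)\}$, which proves the claim. □

## 5 Conclusion and outlook

In this article, we have derived the convergence theorem of [4] from two elementary properties of convex functions: tangent planes lie below the graph, and chords lie above it. The first controls the error of the model, and the second turns a failed descent test into the bound (3).

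Two matters lie outside our argument:

- The segment comparison needs convexity. For nonconvex maxima of smooth functions, see the analysis in [5].
- Like the original theorem, ours concerns the exact jet. Corollary 4.2 counts exactly solved subproblems, and does not bound the number of derivative evaluations in a sampled implementation.
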